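# Stochastic Consensus Seeking on Directed Trees: Optimal Depth Scaling for Stochastic Approximation and General Linear Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study leader following on a directed tree of depth $d$, where each follower measures its parent's state in additive white noise of unit variance. The mean square errors of the states can decay as $\Lambda/t$, and we determine how the best constant $\Lambda$ grows as $d\to\infty$. For stochastic approximation with a common step size, its order is $d^{3/2}$ with equal weights and $d(\ln d)^2/\ln\ln d$ with optimal weights. When filters of arbitrary order are run with a common step size, the optimum is asymptotic to $d(\ln d)^2/(2\pi^2\ln\ln d)$. Over all linear algorithms with deterministic coefficients, with any memory and time variation, the optimal order is $d\ln d/\ln\ln d$.**

***Index Terms*—Consensus problems, convergence rate, directed trees, lower bounds, measurement noise, stochastic approximation.**

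## I. Introduction

When agents observe each other through noise, averaging with fixed weights does not in general produce agreement. Huang and Manton [1] showed that a decreasing step size yields mean square and almost sure consensus on every digraph containing a spanning tree. The sparsest such digraphs are directed trees. On a tree the root acts as a leader, and the state of a follower serves two purposes: it is that agent's estimate of the leader's value, and it is the only signal available to its children. This note determines how much accuracy this double role costs in a deep tree, and how much of the cost a better linear algorithm can remove.

Convergence rates on a fixed network are well studied. Asymptotic normality is proved in [2], [3], and rates for leader following are given in [4]. Iterate averaging is asymptotically efficient [5], but the average is a separate output, and the measured iterates converge more slowly. In a related word-of-mouth model, locally optimal updates give a rate exponent that depends on path length [6].

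Concerning the dependence on the network, the electrical analogy for relative measurements [7] gives the benchmark $d/t$ for the variance at distance $d$ from the leader. With constant and equal gains, the stationary variance on a directed path grows as $\sqrt d$ [8]. Limitations of time-invariant local feedback are established in [9]–[11], and an impossibility result for string stability with identical time-varying controllers appears in [12]. Linear relaying with noiseless feedback on each link is analyzed in [13]. To our knowledge, the optimal dependence on depth in the model of [1] has not been determined, even for the algorithm proposed there.

We make three contributions, all for directed trees with white measurement noise, and with $t\to\infty$ taken before $d\to\infty$. First, for stochastic approximation with a common step size and filters of any order, the best constant in the $1/t$ rate is asymptotic to $d(\ln d)^2/(2\pi^2\ln\ln d)$. Second, the memoryless algorithm of [1] attains this order with explicit unequal weights, whereas the best order with equal weights is $d^{3/2}$. Third, the optimal order over all linear algorithms with deterministic coefficients is $d\ln d/\ln\ln d$. Thus the resistance benchmark is out of reach for such algorithms, and they can improve on the best tuning of [1] by a factor of exact order $\ln d$.

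Several of our tools have precedents. Logarithmic integral constraints along a cascade are familiar from string stability [9], [10]. A squared logarithm with coefficient $1/\pi^2$ also occurs in private continual counting [14], and our time-varying algorithm uses the dyadic increments of the binary counting mechanism [15]. Relays working on a hierarchy of scales are used for digital messages in [16]. The main additional device here is a schedule that places transmissions in the gaps of a Cantor set in logarithmic time and shifts this set from link to link.

Section II formulates the problem, and Section III collects auxiliary lemmas. Stochastic approximation is treated in Section IV and general linear algorithms in Section V. Section VI concludes.

## II. The Consensus Problem and the Error Constant

### A. Measurement Model

We make the following assumptions.

(**A1**) The digraph is a directed tree whose longest path from the root has $d$ edges. The root has the constant state $\theta$, and every other agent measures the state of its parent with additive noise. □

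(**A2**) The noises have zero mean and unit variance, and are uncorrelated across edges and times. The initial state vector $x_0$ is deterministic. □

The state of an agent depends only on the agents between it and the root. Hence a lower bound for a longest path holds for the tree. Conversely, an algorithm for that path extends to the tree by giving the same rule to all agents of the same depth. We therefore work with the path $0\to1\to\cdots\to d$, on which $x_t^0\equiv\theta$ and agent $k$ observes

$$y_t^k=x_t^{k-1}+w_t^k,\qquad t\ge0,\quad 1\le k\le d. \tag{1}$$

*Definition 1 (Error Constant):* The error constant of an algorithm is

$$\Lambda=\sup_{x_0}\ \max_{1\le k\le d}\ \limsup_{t\to\infty}\ tE|x_t^k-\theta|^2 .$$

A finite error constant implies mean square consensus. □

### B. Classes of Algorithms

On the path, the algorithm of [1] is

$$x_{t+1}^k=(1-a_tb_k)x_t^k+a_tb_ky_t^k,\qquad b_k>0, \tag{2}$$

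with deterministic step sizes satisfying the following condition.

(**A3**) $a_t>0$, $\sum_t a_t=\infty$ and $\sum_t a_t^2<\infty$. □

We compare four classes, each contained in the next.

- Class E consists of the algorithms (2) with equal weights and any step sizes satisfying (**A3**).
- Class W allows arbitrary weights $b_k>0$ in (2).
- Class D consists of the dynamic algorithms
$$\xi_{t+1}^k=\xi_t^k+a_t(A_k\xi_t^k+B_ky_t^k),\qquad x_t^k=C_k\xi_t^k, \tag{3}$$
of any finite order, again under (**A3**). Here $A_k$ is Hurwitz, $H_k(s)=C_k(sI-A_k)^{-1}B_k$ satisfies $H_k(0)=1$, and $\xi_0^k=-A_k^{-1}B_kx_0^k$. Algorithm (2) has $H_k(s)=b_k/(s+b_k)$.
- Class L consists of all algorithms in which $x_t^k$ is a linear combination of $x_0^k,y_0^k,\ldots,y_{t-1}^k$ with deterministic coefficients.

All parameters may be designed jointly for the given $d$, but may not depend on $x_0$. The infima of $\Lambda$ over these classes are denoted by

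$$\Lambda_E(d)\ge\Lambda_W(d)\ge\Lambda_D(d)\ge\Lambda_L(d).$$

## III. The Frequency Domain Model and Auxiliary Lemmas

*Definition 2:* A family $H=(H_1,\ldots,H_d)$ of real, strictly proper rational functions is admissible if each $H_k$ has its poles in $\operatorname{Re}s<-1/2$ and $H_k(0)=1$. For such a family, set $S_0=0$ and

$$S_k(\omega)=|H_k(-\tfrac12+\mathrm i\omega)|^2\,(1+S_{k-1}(\omega)),\qquad 
\Gamma(H)=\max_k\frac1{2\pi}\int_{\mathbb R}S_k\,d\omega. \tag{4}$$

Equivalently, $S_k=\sum_{j\le k}|H_j\cdots H_k|^2$ on the line $\operatorname{Re}s=-1/2$. □

Part (i) of the next lemma is the usual asymptotic covariance formula. Part (ii) lets us handle irregular step sizes.

*Lemma 3:* Assume (**A1**)–(**A3**).

(i) If $H$ is admissible, then algorithm (3), with minimal realizations and $a_t=1/(t+t_0)$, $t_0>0$, has $\Lambda=\Gamma(H)$.

(ii) If an algorithm in class D has $\Lambda<\infty$, then for some $\lambda>0$ the family $H(\lambda\,\cdot)$ is admissible and $\Gamma(H(\lambda\,\cdot))\le\Lambda$.

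*Proof:* Stack the vectors $\xi_t^k+A_k^{-1}B_k\theta$ into $\tilde\xi_t$. Then

$$\tilde\xi_{t+1}=(I+a_tA)\tilde\xi_t+a_tBw_t,\qquad x_t^k-\theta=\tilde C_k\tilde\xi_t,$$

where $A$ is block triangular with diagonal blocks $A_k$. Put $g_k(u)=|\tilde C_ke^{Au}B|^2$. The $j$th entry of $\tilde C_ke^{Au}B$ has Laplace transform $H_j\cdots H_k$ for $j\le k$, and vanishes for $j>k$.

(i) The matrix $\bar A=A+I/2$ is Hurwitz, and $Q_t=(t+t_0)E\tilde\xi_t\tilde\xi_t^T$ satisfies

$$Q_{t+1}=Q_t+a_t(\bar AQ_t+Q_t\bar A^T+BB^T)+O\big(a_t^2(1+|Q_t|)\big).$$

Let $Q$ solve $\bar AQ+Q\bar A^T+BB^T=0$. In a suitable norm, $|Q_{t+1}-Q|\le(1-ca_t)|Q_t-Q|+O(a_t^2)$ for some $c>0$ and all large $t$. Hence $Q_t\to Q$, and

$$tE|x_t^k-\theta|^2\to\int_0^\infty g_k(u)e^u\,du=\frac1{2\pi}\int S_k\,d\omega$$

by Plancherel's theorem.

(ii) Let $\tau_t=\sum_{s<t}a_s$ and $\lambda=\limsup_t(\ln t)/\tau_t$. Fix a small $h>0$ and define

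$$t_i=\min\{t:\tau_t\ge ih\},\qquad z_i=\ln\frac{t_i}{t_{i-1}},\qquad \gamma_{km}=\min_{mh\le u\le(m+1)h}g_k(u).$$

Since $a_t\to0$, we have $\tau_{t_i}=ih+o(1)$, and $z_i>0$ for large $i$. Also,

$$\prod_{s<r<t}(I+a_rA)-e^{A(\tau_t-\tau_s)}\to0\qquad(s\to\infty),$$

uniformly when $\tau_t-\tau_s$ is bounded. By the Cauchy–Schwarz inequality, the sum of $a_s^2$ over $t_{i-1}\le s<t_i$ is at least $(h-o(1))^2/(t_i-t_{i-1})$. Keeping only the noise from the last $M+1$ of these intervals in the variance of $x_{t_i}^k$, we obtain, for every fixed $M$,

$$\limsup_{i\to\infty}\sum_{m=0}^M\frac{\gamma_{km}h^2\,t_i}{t_{i-m}-t_{i-m-1}}\le\Lambda. \tag{5}$$

The function $g_1$ is continuous and not identically zero, so $\gamma_{1m}>0$ for some $m\ge1$ when $h$ is small. The corresponding term in (5) is at least $\gamma_{1m}h^2e^{z_i}$. Thus $z_i$ is bounded, and $\lambda h=\limsup_i(\ln t_i)/i$ is finite.

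Since $1-e^{-z}\le z$,

$$\frac{t_i}{t_{i-m}-t_{i-m-1}}\ge\exp\big(z_{i-m+1}+\cdots+z_i-\ln z_{i-m}\big).$$

The right side is jointly convex in the $z$'s. Take Cesàro means in $i$ along a subsequence on which the means of $z_i$ tend to $\lambda h$. By boundedness, the means of each shifted sequence $z_{i-m}$ have the same limit. Jensen's inequality and (5) then force $\lambda>0$ and give

$$\lambda^{-1}\sum_{m=0}^M\gamma_{km}\,h\,e^{\lambda mh}\le\Lambda.$$

Let $M\to\infty$ and then $h\to0$. Fatou's lemma yields $\lambda^{-1}\int_0^\infty g_k(u)e^{\lambda u}du\le\Lambda$ for every $k$. In particular, the poles of $H_k$ lie in $\operatorname{Re}s<-\lambda/2$. Plancherel's theorem completes the proof. □

Introduce the probability measure

$$\nu(d\omega)=\frac{d\omega}{2\pi(\omega^2+1/4)}.$$

The map $z=s/(s+1)$ takes the half plane $\operatorname{Re}s>-1/2$ onto the unit disk and fixes $0$. On the boundary it takes $\nu$ to the uniform distribution. Jensen's formula therefore gives $\int\ln|H_k(-\frac12+\mathrm i\omega)|^2d\nu\ge0$ for admissible $H$. By (4),

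$$\int\ln S_k\,d\nu\ \ge\ \int\ln(1+S_{k-1})\,d\nu. \tag{6}$$

The following lemma is a converse.

*Lemma 4:* Let $S_0^*=0$, and let $S_1^*,\ldots,S_d^*$ be even, piecewise continuous functions satisfying (6) with equality. Suppose that each $(\omega^2+1/4)S_k^*$, $k\ge1$, lies between two positive constants. Then, under (**A1**)–(**A3**),

$$\Lambda_D(d)\le\max_k\frac1{2\pi}\int S_k^*\,d\omega.$$

*Proof:* Regard $\phi_k=(\omega^2+1/4)S_k^*/(1+S_{k-1}^*)$ as a function on the unit circle. It lies between two positive constants. Its logarithm has mean zero, because $\int\ln(\omega^2+1/4)\,d\nu=0$.

The Fejér means of $\phi_k$ obey the same bounds and converge to $\phi_k$ almost everywhere. By the Fejér–Riesz theorem, each of these positive even trigonometric polynomials equals $|q_k(z)|^2$ for a real polynomial $q_k$ with no zeros in the closed disk. Then $\ln q_k(0)^2$ is the mean of $\ln|q_k|^2$, which tends to zero.

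The functions

$$H_k(s)=\frac{q_k(s/(s+1))}{q_k(0)(s+1)}$$

are admissible. The associated $S_k$ converge to $S_k^*$ almost everywhere, and are bounded by a fixed multiple of $(\omega^2+1/4)^{-1}$. The claim follows from dominated convergence and Lemma 3(i). □

Algorithms in class L need not have transfer functions, so we also need inequalities in the time domain. Set the followers' initial states to zero and write $Ex_t^k=m_t^k\theta$. Every linear combination $Z$ of $y_0^k,\ldots,y_{t-1}^k$ has a mean of the form $m(Z)\theta$. Define

$$F_k(t)=\max_{Z\ne0}\frac{m(Z)^2}{\operatorname{Var}Z},\qquad F_k(0)=0.$$

Thus $1/F_k(t)$ is the least variance of a linear unbiased estimate of $\theta$ available to agent $k$ at time $t$. In particular, $F_1(t)=t$.

*Lemma 5:* Assume (**A1**) and (**A2**). For an algorithm in class L and $1\le k<d$, let $V_{rt}=\sum_{r<s<t}\operatorname{Var}x_s^k$. Then, with $1/0=\infty$,

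$$\frac1{F_{k+1}(t)}\ge\frac1{F_k(t)}+\frac1{\sum_{s<t}(m_s^k)^2}, \tag{7}$$

$$F_{k+1}(t)\le\sum_{r<t}\big[F_k(r+1)-F_k(r)\big]\frac{V_{rt}}{1+V_{rt}}. \tag{8}$$

*Proof:* Let $Z=\sum_{s<t}g_sy_s^{k+1}$. Then $\operatorname{Var}Z=\operatorname{Var}(\sum_sg_sx_s^k)+|g|^2$. If $m(Z)=1$, the sum $\sum_sg_sx_s^k$ is an unbiased estimate available to agent $k$, and $|g|^2\sum_s(m_s^k)^2\ge1$. This proves (7).

The covariance matrix of any initial segment of $y^k$ is at least $I$. The Gram–Schmidt procedure therefore turns $y_0^k,y_1^k,\ldots$ causally into uncorrelated variables $Y_0,Y_1,\ldots$ of unit variance. Writing $EY_r=f_r\theta$, we have $f_r^2=F_k(r+1)-F_k(r)$.

Expand $x_s^k=\sum_{r<s}\rho_{sr}Y_r$, and let $\sigma_s^2=\sum_r\rho_{sr}^2=\operatorname{Var}x_s^k$. The coefficient of $Y_r$ in $\sum_sg_sx_s^k$ is $h_r=\sum_{r<s<t}g_s\rho_{sr}$. Omitting terms with $\sigma_s=0$, we get

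$$h_r^2\le V_{rt}\sum_{r<s<t}g_s^2\rho_{sr}^2/\sigma_s^2.$$

Indices with $V_{rt}=0$ have $h_r=0$ and may also be omitted. Dividing by $V_{rt}$ and summing over $r$ gives $\sum_rh_r^2/V_{rt}\le|g|^2$. Hence

$$\operatorname{Var}Z\ge\sum_rh_r^2(1+1/V_{rt}).$$

Since $m(Z)=\sum_rh_rf_r$, the Cauchy–Schwarz inequality gives (8). □

## IV. Stochastic Approximation Algorithms

*Theorem 6:* Under (**A1**)–(**A3**), as $d\to\infty$,

$$\Lambda_D(d)=(1+o(1))\,\frac{d(\ln d)^2}{2\pi^2\ln\ln d}.$$

*Proof:* Step 1—(Lower bound). By Lemma 3(ii), it suffices to bound $\Gamma=\Gamma(H)$ for admissible $H$. We may assume $\Gamma\le d(\ln d)^2$.

Put $J_k=\int\ln(1+S_k)\,d\nu$. The function $x\mapsto\ln(1+e^x)$ is convex and increasing, so (6) implies $e^{J_k}\ge1+e^{J_{k-1}}$. Also $\int S_k\,d\nu\le4\Gamma$. Consequently,

$$\ln(k+1)\le J_k\le\ln(1+4\Gamma), \tag{9}$$

and in particular $\Gamma\ge d/4$. A second use of (6) gives

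$$J_k-J_{k-1}\ge\int\ln(1+1/S_k)\,d\nu\ge\int\frac{d\nu}{1+S_k}.$$

Let $\Omega=\Gamma/\ln\Gamma$. The Cauchy–Schwarz inequality on $[-\Omega,\Omega]$ yields

$$\frac{(\ln\Omega)^2}{\pi^2}\le\left(\int_{-\Omega}^{\Omega}\frac{d\omega}{2\pi\sqrt{\omega^2+1/4}}\right)^2\le\Big(\Gamma+\frac\Omega\pi\Big)\int\frac{d\nu}{1+S_k}.$$

Therefore $J_k-J_{k-1}\ge(1-o(1))(\ln d)^2/(\pi^2\Gamma)$, uniformly in $k$ and $H$.

Fix $\varepsilon\in(0,1)$ and sum over $\lceil\varepsilon d\rceil<k\le d$. By (9),

$$(1-\varepsilon-o(1))\frac{d(\ln d)^2}{\pi^2\Gamma}\le\ln\frac{1+4\Gamma}{\varepsilon d}\le(2+o(1))\ln\ln d.$$

Since $\varepsilon$ is arbitrary, the lower bound follows.

Step 2—(Upper bound). Fix $\gamma\in(0,2)$, and choose $\omega_0\ge1$ such that $p=\nu([-\omega_0,\omega_0])>\gamma/2$. Define

$$\mu=\frac{d\ln d}{\pi\gamma\ln\ln d},\qquad\psi(\omega)=\min\Big\{\frac{\mu}{|\omega|},\frac{\mu^2}{\omega^2}\Big\}.$$

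For $k\ge1$, let $S_k^*=\psi$ on $|\omega|>\omega_0$, and let $S_k^*$ equal a constant $u_k$ on $|\omega|\le\omega_0$. Equality holds in (6) if

$$u_1=\exp\Big(-\frac1p\int_{|\omega|>\omega_0}\ln\psi\,d\nu\Big),\qquad u_k=e^{\delta/p}(1+u_{k-1})\quad(k\ge2),$$

where $\delta=\int_{|\omega|>\omega_0}\ln(1+1/\psi)\,d\nu$. For large $d$ we have $u_1\le1$ and

$$\delta\le\frac1\pi\int_1^\mu\frac{d\omega}{\mu\omega}+\frac1\pi\int_0^\infty\frac{\ln(1+\omega^2/\mu^2)}{\omega^2}\,d\omega=\frac{\ln\mu+\pi}{\pi\mu}.$$

Induction now gives

$$u_k\le ke^{k\delta/p}\le d(\ln d)^{\gamma/p+o(1)}=o(\mu\ln\mu),$$

because $\gamma/p<2$. Hence, uniformly in $k$,

$$\frac1{2\pi}\int S_k^*\,d\omega\le\frac{\omega_0u_k+\mu\ln\mu+\mu}{\pi}=(1+o(1))\frac{d(\ln d)^2}{\gamma\pi^2\ln\ln d}.$$

Apply Lemma 4 and let $\gamma\uparrow2$. □

*Theorem 7:* Under (**A1**)–(**A3**), as $d\to\infty$,

$$\Lambda_W(d)=\Theta\Big(\frac{d(\ln d)^2}{\ln\ln d}\Big),\qquad\Lambda_E(d)=\Theta(d^{3/2}).$$

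The first order is attained by algorithm (2) with

$$b_k=\frac12+\frac{\beta}{[k]_2},\qquad\beta=\frac{d(1+\log_2d)}{\ln\ln d},\qquad a_t=\frac1{t+\beta+1}, \tag{10}$$

where $[k]_2$ is the largest power of $2$ dividing $k$.

*Proof:* The functions $H_k(s)=b_k/(s+b_k)$ are admissible exactly when all $\beta_k=b_k-1/2$ are positive. In that case

$$|H_k(-\tfrac12+\mathrm i\omega)|^2=\frac{(1+1/(2\beta_k))^2}{1+\omega^2/\beta_k^2}\le\frac{e^{1/\beta_k}}{1+\omega^2/\beta_k^2}. \tag{11}$$

The lower bound on $\Lambda_W$ follows from Theorem 6. For the upper bound, use (10) and consider $r$ consecutive indices $j,\ldots,k$. At most $r2^{-\ell}+1$ of them are divisible by $2^\ell$. Thus, for large $d$,

$$\sum_{i=j}^k\frac1{\beta_i}\le\frac1\beta\sum_{0\le\ell\le\log_2d}(r+2^\ell)\le\frac rd\ln\ln d+2.$$

One of these indices has $[i]_2>r/2$, and hence $\beta_i\le2\beta/r$. Keeping only its denominator in (11), we find

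$$\frac1{2\pi}\int|H_j\cdots H_k|^2d\omega\le e^2(\ln d)^{r/d}\frac\beta r\le e^2\beta\Big(\frac1r+\frac{\ln d}d\Big).$$

Summation over $r\le d$ gives $\Gamma(H)\le e^2\beta(1+2\ln d)$, and Lemma 3(i) applies.

For class E, the substitution $s\mapsto\lambda s$ preserves equality of the weights. Lemma 3 and (11) therefore give

$$\Lambda_E(d)=\inf_{\alpha>0}\sum_{r=1}^dc_r\,\alpha\Big(1+\frac1{2\alpha}\Big)^{2r},$$

where, as in [8],

$$c_r=\frac1{2\pi}\int\frac{dx}{(1+x^2)^r}=\frac{1}{2^{2r-1}}\binom{2r-2}{r-1}=\Theta(r^{-1/2}).$$

By Bernoulli's inequality, the $r$th term is at least $rc_r$. For $\alpha=d$ it is at most $e\,d\,c_r$. Both bounds sum to $\Theta(d^{3/2})$. □

*Remark:* The choice (10) has $0<a_tb_k<1$, so every update is a weighted average. An agent needs to know only $d$ and its own depth.

## V. General Linear Algorithms

Class L allows individual step sizes, negative weights and unbounded memory. We show that this freedom removes exactly one of the two logarithms.

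*Theorem 8:* Under (**A1**) and (**A2**), there is an absolute constant $K_0$ such that, as $d\to\infty$,

$$(1-o(1))\frac{d\ln d}{\ln\ln d}\le\Lambda_L(d)\le K_0\frac{d\ln d}{\ln\ln d}.$$

*Proof:* The upper bound is proved in the Appendix. For the lower bound, consider an algorithm with $\Lambda\le d\ln d$, and set the followers' initial states to zero. Then $m_t^k\to1$ for every $k$.

Let $\varphi_k=\limsup_tF_k(t)/t$. From (7) and $F_1(t)=t$ we obtain $\varphi_k\le1/k$.

Fix $K>\Lambda$, and choose $r_0\ge1$ such that $\operatorname{Var}x_s^k\le K/s$ for all $k$ and all $s\ge r_0$. Taking $Z=x_t^d$ in the definition of $F_d$ gives $\varphi_d\ge1/K$. In particular, $K\ge d$.

We now read (8) as a random delay in logarithmic time. Let $X\ge0$ have distribution function $x/(1+x)$. For $r_0\le r<t$ we have $V_{rt}\le K\ln(t/r)$, so

$$\frac{V_{rt}}{1+V_{rt}}\le P\big(r\le te^{-X/K}\big).$$

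It follows from (8) that

$$F_{k+1}(t)\le F_k(r_0)+EF_k\big(\lfloor te^{-X/K}\rfloor+1\big).$$

By (7), $F_k(t)\le t$. We may therefore apply the reverse Fatou lemma to get $\varphi_{k+1}\le\varphi_kEe^{-X/K}$. Moreover,

$$1-Ee^{-X/K}=\frac1K\int_0^\infty\frac{e^{-x/K}}{1+x}\,dx\ge\frac1K\int_0^K\frac{1-x/K}{1+x}\,dx\ge\frac{\ln d-1}K.$$

Iterating from agent $j$ to agent $d$ gives

$$\frac1K\le\frac1j\exp\Big(-\frac{(d-j)(\ln d-1)}K\Big).$$

Let $K\downarrow\Lambda$, and take $j=\lceil\varepsilon d\rceil$ with $\varepsilon\in(0,1)$ fixed. Then

$$(1-\varepsilon-o(1))\frac{d\ln d}{\Lambda}\le\ln\frac{\Lambda}{\varepsilon d}\le(1+o(1))\ln\ln d.$$

Since $\varepsilon$ is arbitrary, the lower bound follows. □

Combining Theorems 7 and 8 gives the following.

*Corollary 9:* Under (**A1**)–(**A3**), $\Lambda_W(d)/\Lambda_L(d)=\Theta(\ln d)$ and $\Lambda_L(d)/d\to\infty$ as $d\to\infty$. □

*Remark:* The upper bounds extend to any digraph containing a spanning tree of depth $d$, provided the agents may ignore the remaining edges. The lower bounds are for trees, and so describe the worst case among such digraphs.

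## VI. Conclusion

On a directed tree with white measurement noise, the algorithm of [1] with suitable weights is within a constant factor of the best dynamic algorithm with a common step size. Linear algorithms with arbitrary deterministic coefficients gain a further factor of order $\ln d$, and no more. We have not determined the leading constant of $\Lambda_L(d)$, and the constant in our construction is large. Nonlinear algorithms and algorithms with random coefficients are not covered by the lower bounds.

## Appendix
### Proof of the Upper Bound in Theorem 8

Fix an integer $L$ with $3^L>d$. For $n\in\mathbb Z$ and $0\le\ell\le L$, let

$$n_\ell=2^\ell(\lfloor n/2^\ell\rfloor+1)$$

be the least multiple of $2^\ell$ exceeding $n$. Digit $\ell$ of $n$ is $n[\ell]=\lfloor n/2^\ell\rfloor\bmod2$. The *level* of $n$ is the largest $\ell\le L$ such that $2^\ell$ divides $n$. For $1\le i<3^L$, let $\kappa(i)\le L-1$ be the exponent of $3$ in $i$.

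We use an auxiliary random counter in the analysis; the algorithm itself is deterministic. Let $\alpha_{i\ell}$, for $0\le i<3^L$ and $1\le\ell\le L$, be independent Bernoulli variables with means $3^{-\ell-3}$. Let $\zeta_i$ be the largest $\ell$ with $\alpha_{i\ell}=1$, or $0$ if there is none. *Move $i$* first raises the counter from $n$ to $n_{\zeta_i}$, and then sets its digits $0,\ldots,\kappa(i)$ to zero.

*Lemma 10:* Start the counter at a multiple of $2^L$ and apply moves $k,k-1,\ldots,1$, where $k<3^L$. Then the total increase of $\lfloor n/2^L\rfloor$ is at most a random variable $N$ with $E\,11^N\le2$.

*Proof:* An $\ell$-block is a subset of $\{0,\ldots,3^L-1\}$ of the form $\{3^\ell a,\ldots,3^\ell(a+1)-1\}$. Set $N(\mathcal B)=1$ for a $0$-block. For an $\ell$-block with $\ell\ge1$, set

$$N(\mathcal B)=\sum_{i\in\mathcal B}\alpha_{i\ell}+\sum_{\mathcal B'}\lfloor N(\mathcal B')/2\rfloor, \tag{A.1}$$

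where $\mathcal B'$ ranges over the three $(\ell-1)$-blocks in $\mathcal B$.

Call move $i$ an $\ell$-tick if $\zeta_i\le\ell$ and the raising increases $\lfloor n/2^\ell\rfloor$. This increase is necessarily one. We claim that an $\ell$-block $\mathcal B$ contains at most $N(\mathcal B)$ $\ell$-ticks. This is clear for $\ell=0$.

Let $\ell<L$. Digit $\ell$ is zero when the counter enters an $\ell$-block, either by the initial condition or because the preceding move had an index divisible by $3^\ell$. This digit can change from $0$ to $1$ only at an $\ell$-tick. An $(\ell+1)$-tick with $\zeta_i\le\ell$ is an $\ell$-tick whose raising changes this digit from $1$ to $0$. Hence at most half of the $\ell$-ticks in an $\ell$-block are of this kind. Every other $(\ell+1)$-tick has $\alpha_{i,\ell+1}=1$. The claim follows by induction.

Every change of $\lfloor n/2^L\rfloor$ is an $L$-tick, so we may take $N=N(\mathcal B)$ for the unique $L$-block.

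It remains to bound the moment. The terms in (A.1) are independent. The first sum contributes a factor of at most $e^{10/27}<2$ to $E\,11^{N(\mathcal B)}$, and the second sum vanishes for $\ell=1$. For every integer $m\ge0$,

$$11^{\lfloor m/2\rfloor}-1\le(11^m-1)/12.$$

Thus the bound $2$ at level $\ell-1\ge1$ implies the bound $e^{10/27}(13/12)^3<2$ at level $\ell$. □

*Proof of the upper bound:* Step 1—(The schedule). Put $\eta_\ell=3^{\ell-L}$ and

$$c(n)=2\lfloor n/2^L\rfloor+2\sum_{\ell<L}n[\ell]\,\eta_\ell.$$

The identity $2\sum_{j<\ell}\eta_j=\eta_\ell-\eta_0$ shows that the second term is less than $1$, and that

$$c(n)-c(n-1)=\eta_\ell+\eta_0\quad\text{if $n$ has level }\ell. \tag{A.2}$$

In particular, $c$ is increasing. Also $c(n+2^L)=c(n)+2$.

Define offsets by $\Delta_0=0$ and $\Delta_k=\Delta_{k-1}+\eta_{\kappa(k)+1}$. At most $d/3^\ell$ indices $k\le d$ have $\kappa(k)=\ell$, so

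$$\Delta_d\le3dL/3^L. \tag{A.3}$$

Let $R_k(n)=e^{\Delta_k-c(n)}$ and $T_k(n)=\lceil R_k(n)\rceil$. If $n$ has level $\ell$, then *slot $n$* of agent $k$ consists of $2\lceil\eta_\ell R_k(n)/2\rceil$ consecutive times starting at $T_k(n)$.

Slots are numbered backwards in time, so late slots have large negative $n$. By (A.2) and $e^{\eta}>1+\eta$, slot $n$ ends before slot $n-1$ begins, once $n$ is sufficiently negative. Only such $n$ are used below. In logarithmic time the slots occupy, up to rounding, parts of the gaps of a periodically repeated Cantor construction of depth $L$.

Step 2—(The algorithm). We define the agents' rules in the order $k=1,\ldots,d$. Let $\hat\theta_k(t)$ be the linear unbiased estimate of $\theta$ of least variance based on $y_s^k$, $1\le s<t$, and let $v_k(t)$ be its variance. It exists for large $t$, because $x_t^{k-1}$ is eventually unbiased.

A least variance estimate is uncorrelated with every linear statistic of the same data whose mean vanishes for all $\theta$. Hence

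$$\operatorname{Var}\big(\hat\theta_k(t')-\hat\theta_k(t)\big)=v_k(t)-v_k(t'),\qquad t\le t'. \tag{A.4}$$

Agent $k$ holds the state $0$ from time $1$ until the start of a sufficiently late slot of level $L$. From then on it sets

$$x_t^k=\hat\theta_k(T_k(\bar n))+u_t^k, \tag{A.5}$$

where $\bar n$ is the most recent slot of level $L$ that has begun by time $t$.

If $t$ belongs to a slot $n$ of level $\ell<L$, then

$$u_t^k=(-1)^t\left(\frac{3^{L+4}}{R_k(n)\operatorname{Var}D_n}\right)^{1/2}D_n,\qquad D_n=\hat\theta_k(T_k(n))-\hat\theta_k(T_k(n+2^\ell)).$$

At all other times, and whenever $\operatorname{Var}D_n=0$, we put $u_t^k=0$.

This rule belongs to class L. For $t\ge1$ the states do not depend on the followers' initial values. Since $ED_n=0$, the state (A.5) is unbiased.

Step 3—(One link). The first term of (A.5) is constant within a slot, and slots have even length. Agent $k+1$ can therefore recover the following quantities.

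- Averaging its measurements over a slot $n$ of level $L$ gives $\hat\theta_k(T_k(n))$, with an error of variance at most $1/R_k(n)$.
- A scaled alternating sum over a slot $n$ of level $\ell<L$ gives $D_n$, with an error of variance at most $3^{-\ell-4}\operatorname{Var}D_n$.

These errors are uncorrelated with one another and with the data of agent $k$.

At time $T_k(n)$, the slots $n_0\le n_1\le\cdots\le n_L$ have all ended. For $j<L$, either $n_{j+1}=n_j$, or $n_j$ has level $j$ and $n_{j+1}=n_j+2^j$. Consequently,

$$\hat\theta_k(T_k(n_0))=\hat\theta_k(T_k(n_L))+\sum_{j<L:\ n_j\ne n_{j+1}}D_{n_j}.$$

Substituting the recovered quantities on the right gives agent $k+1$ an unbiased estimate of $\theta$. Write $U_k(n)=v_{k+1}(T_k(n))$. By (A.4),

$$U_k(n)\le\frac1{R_k(n_L)}+v_k(T_k(n_0))+\sum_{j<L}3^{-j-4}\big[v_k(T_k(n_{j+1}))-v_k(T_k(n_j))\big].$$

The brackets are nonnegative, $P(\zeta_k>j)\ge3^{-j-4}$, and $c(n_L)\le c(n)+2$. Therefore

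$$U_k(n)\le e^{c(n)+2}+E\,v_k(T_k(n_{\zeta_k})).$$

Let $n'$ be the result of applying move $k$ to $n$. Setting digits $0,\ldots,\kappa(k)$ to zero decreases $c$ by less than $\eta_{\kappa(k)+1}=\Delta_k-\Delta_{k-1}$. Thus $T_{k-1}(n')\le T_k(n_{\zeta_k})$. Since $v_k$ is nonincreasing,

$$U_k(n)\le e^{c(n)+2}+E\,U_{k-1}(n'),\qquad1\le k<d. \tag{A.6}$$

For the link from the leader, $U_0(n)=1/(T_0(n)-1)\le e^{c(n)+2}$.

Step 4—(The whole path). Let $n$ be a sufficiently negative multiple of $2^L$. A move raises the counter by at most $2^L$, so (A.6) can be iterated down to $U_0$. By Lemma 10, the value of $c$ along the way never exceeds $c(n)+2N+1$. Since $e^2<11$,

$$U_k(n)\le(k+1)e^{c(n)+3}Ee^{2N}\le2d\,e^{c(n)+3},\qquad0\le k<d.$$

Every large $t$ satisfies $T_k(n)\le t<T_k(n-2^L)$ for one such $n$, and then $t\le e^2R_k(n)$. It follows that

$$t\,v_{k+1}(t)\le2e^5d\,e^{\Delta_d}\quad\text{for all large }t.$$

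In (A.5) we have $t\le e^2T_k(\bar n)$. Within slot $n$ we have $t\le e^2R_k(n)$, so $tE|u_t^k|^2\le e^23^{L+4}$. The algorithm therefore has

$$\Lambda\le4e^7d\,e^{\Delta_d}+2e^23^{L+4}.$$

Finally, choose $L$ as the least integer with $3^L\ge6d\ln d/\ln\ln d$. For large $d$ we have $3^L>d$ and $L\le\ln d$, so (A.3) gives $\Delta_d\le\frac12\ln\ln d$. Hence

$$\Lambda=O\big(d\sqrt{\ln d}\big)+O\Big(\frac{d\ln d}{\ln\ln d}\Big)=O\Big(\frac{d\ln d}{\ln\ln d}\Big).\qquad\square$$
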